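# A √r barrier for computable guarantees on de-biased low-rank projection, under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Foucart, Needell, Plan and Wootters bounded the error of de-biased low-rank projection on an arbitrary sampling pattern by means of a spectral parameter $\lambda$. For noiseless observations of a rank-$r$ matrix with entries in $[-1,1]$, their bound is $O(r\lambda)$. We ask whether another efficiently computable parameter can do better. For $r\ge2$, we show that the singular values of the centered pattern determine the worst-case noiseless error of the method within a factor $6\sqrt r$. Under the Exponential Time Hypothesis, we prove that for every fixed $r$ this factor is optimal for polynomial-time algorithms, up to an absolute constant.

The proof constructs patterns of two kinds, both with nearly minimal $\lambda$. On the first kind the error is $O(\sqrt r\,\lambda)$. On the second it is of order $r\lambda$, even if entrywise de-biasing is replaced by an arbitrary function of the truncated singular value decomposition. The same gap holds for sparse square patterns, without the near-minimality of $\lambda$. These hardness results concern estimators built from the truncated decomposition, not all completion algorithms.

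## 1. INTRODUCTION

Matrix completion asks for a low-rank matrix to be reconstructed from some of its entries. The classical guarantees assume that those entries are drawn at random [1, 2]. When the sampling pattern is simply given, one wants a guarantee that can be checked on the pattern itself. Heiman, Schechtman and Shraibman [3] and Bhojanapalli and Jain [4] obtained such guarantees from the spectral gap of the pattern. Lee and Shraibman [5] obtained them from a semidefinite program.

Foucart, Needell, Plan and Wootters [6] analyzed a particularly simple method. It truncates the singular value decomposition (SVD) of the zero-filled data, then divides entrywise by a rank-one approximation $W$ of the pattern. Their bound depends on the operator-norm distance $\lambda$ between the pattern and $W$. They stress that $\lambda$ is easy to compute, unlike a restricted isometry constant. With $m$ well-spread samples of a rank-$r$ matrix whose dimensions sum to $d$, the bound gives mean squared error $O(dr^2/m)$, although there are only $O(dr)$ degrees of freedom. Their later work with Pathak [7] proves lower bounds, but these leave a gap in the dependence on $r$.

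In this work, we determine how much any computable parameter can gain over $\lambda$. Some patterns do give error $O(dr/m)$ for all matrices at once. However, under the Exponential Time Hypothesis (ETH), every valid guarantee computable in polynomial time must report order $dr^2/m$ on infinitely many of them. A matching upper bound shows that $\Theta(\sqrt r)$ is the best factor within which the worst-case noiseless error can be efficiently approximated.

Earlier hardness results for matrix completion [8, 9] concern finding a completion of given data, whereas here the estimator is easy to run and the difficulty lies in evaluating the pattern. Closer in spirit are the results on certifying restricted isometries [10, 11, 12], which concern sparse vectors. Our starting point is the hardness of the best separable state problem, due to Harrow and Montanaro [13]. Barak et al. [14] transferred it to the $2\to4$ operator norm, and Brandão and Harrow [15] to $2\to p$ norms. Hopkins and Li [16] studied the hardness of certifying subgaussian moments under the small-set expansion hypothesis.

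A $2\to p$ norm also appears below, but a large value of it does not force a large completion error. Our main construction makes one bounded low-rank matrix inflate many singular values at once. Its grid structure is borrowed from the graph test of Samorodnitsky and Trevisan [17].

### 1.1 Model

Let $\Omega\subset[d_1]\times[d_2]$, $m=|\Omega|$ and $d=d_1+d_2$. We write $\mathbf 1$ for an all-ones matrix, $\mathbf 1_\Omega$ for the indicator of $\Omega$, and $\circ$ for the entrywise product. Set $M_\Omega=\mathbf 1_\Omega\circ M$. The singular values of a matrix $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, extended by zeros, and $\|B\|=\sigma_1(B)$.

Fix a rank-one matrix $W$ with positive entries, and put
$$E=\mathbf 1_\Omega-W,\qquad \lambda=\|E\|.$$
A nonempty pattern is *regular* if its row sums are all equal and its column sums are all equal. For a regular pattern we always take $W=\frac{m}{d_1d_2}\mathbf 1$. This is a best rank-one approximation of $\mathbf 1_\Omega$, the choice recommended in [6].

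Let $K_r$ be the set of matrices of rank at most $r$ with entries in $[-1,1]$. Let $\Pi_k(Y)$ be the set of best Frobenius-norm approximations of $Y$ of rank at most $k$. The method of [6] takes $\hat M_0\in\Pi_r(M_\Omega)$ and divides it entrywise by $W$. Its worst-case weighted error without noise is
$$\operatorname{err}_r(\Omega)=\sup_{M\in K_r}\ \sup_{\hat M_0\in\Pi_r(M_\Omega)}\|\hat M_0-W\circ M\|_F .$$

Our lower bounds also cover methods that keep $k$ singular values and de-bias in any way. Define
$$\operatorname{opt}_{r,k}(\Omega)=\inf_\Phi\ \sup_{M\in K_r}\ \sup_{\hat M_0\in\Pi_k(M_\Omega)}\big\|W\circ(\Phi(\hat M_0)-M)\big\|_F .$$
Here $\Phi$ is an arbitrary map, which may depend on $\Omega$ and need not be efficient. Clearly $\operatorname{opt}_{r,r}\le\operatorname{err}_r$.

### 1.2 Computable parameters

The noiseless case of [6, Theorem 2.1] reads
$$\operatorname{err}_r(\Omega)\le2\sqrt2\,r\lambda. \tag{1}$$

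A simple example shows that the factor $r$ cannot just be lowered. Let $r=2^t\ge2$, and index rows and columns by $\mathbb F_2^t\times\mathbb F_2^t$. The matrices $(-1)^{x_1\cdot y_1}$ and $(-1)^{x_2\cdot y_2}$ lie in $K_r$. Let $\Omega$ be the set where they agree, and take $W=\frac12\mathbf 1$. Then $2E$ is a Hadamard matrix, so $\lambda=r/2$. The two matrices differ in $(r^4-r^2)/2$ places, so every estimator has weighted error at least $r\lambda/2$ on one of them. (A similar splitting of the inner product appears in [18].)

An improvement of (1) must therefore use more information about $\Omega$. The question is whether that information can be computed.

Our complexity assumption is ETH. By the sparsification lemma [19], it implies that 3-SAT formulas with $v$ clauses cannot be decided in deterministic time $2^{o(v)}$.

## 2. MAIN RESULTS

### 2.1 Two refinements of the spectral bound

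For a matrix $B$, let $\|B\|_{(k)}=\big(\sum_{i\le k}\sigma_i(B)^2\big)^{1/2}$. Our first parameter is
$$\lambda_r=\|E\|_{(2r^2)}\le\sqrt2\,r\lambda .$$
It is obtained from one SVD, and it bounds the error from both sides.

**Theorem 2.1 (A computable approximation).** *For every $\Omega$, every $W$ and every $r\ge2$,*
$$\frac{\lambda_r}{3\sqrt r}\le\operatorname{err}_r(\Omega)\le2\lambda_r .$$

Our second parameter replaces the second moment in the definition of $\lambda$ by a higher one. For a matrix $B$ with $d_1$ rows, let
$$\mu_p(B)=\sqrt{d_1}\,\max_{\|y\|_2\le1}\Big(\frac1{d_1}\sum_i|(By)_i|^p\Big)^{1/p}.$$
Thus $\mu_2(E)=\lambda$.

**Theorem 2.2 (A moment bound).** *For every $\Omega$, every $W$ and every $r\ge1$,*
$$\operatorname{err}_r(\Omega)\le18\,\mu_{6r}(E).$$

If the moments grow at the subgaussian rate $\mu_p(E)\lesssim\sqrt p\,\lambda$ up to $p=6r$, this improves (1) by a factor of order $\sqrt r$.

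**Remark 1 (Noise).** Suppose that the entries of $M$ are bounded by $\gamma$ and that we observe $M_\Omega+Z_\Omega$. By Lemma 3.1 below, both upper bounds remain valid after multiplying by $\gamma$ and adding $2\sqrt{2r}\,\|Z_\Omega\|$. This is the noise term estimated in [6].

### 2.2 Patterns that are hard to evaluate

The next two theorems are unconditional.

**Theorem 2.3 (Patterns with nearly minimal $\lambda$).** *Fix integers $k\ge r\ge2$. There is a deterministic algorithm that takes a 3-SAT formula with $v$ clauses, runs in time $\exp(\sqrt v\,\operatorname{polylog}v)$, and outputs a pattern $\Omega$ containing exactly half of each row and column. The pattern satisfies $d_1\ge d_2\ge v$ and $\sqrt{d_1/2}\le\lambda\le\sqrt{d_1}$. Moreover:*

*(i) If the formula is unsatisfiable, then $\operatorname{err}_r(\Omega)\le60\sqrt r\,\lambda$.*

*(ii) If the formula is satisfiable, then $\operatorname{opt}_{r,k'}(\Omega)\ge r\lambda/60$ for every $k'\le k$. In particular, $\operatorname{err}_r(\Omega)\ge r\lambda/60$.*

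For any pattern, each column of $\mathbf 1_\Omega-\frac12\mathbf 1$ has norm $\sqrt{d_1}/2$. So $\lambda$ here is within a factor 2 of the smallest value possible for this $W$.

These patterns are dense and tall, with $d_1=d_2^{\Theta(r)}$. The gap itself needs neither feature.

**Theorem 2.4 (Sparse square patterns).** *Fix integers $k\ge r\ge2$ and $\delta>0$. Within a time bound of the same form, one can output a square regular pattern with $d\ge v$ and at most $d^\delta$ entries per row that satisfies (i) and (ii).*

**Corollary 2.5 (No better computable guarantee).** *Assume ETH, and fix $k\ge r\ge2$ and $1\le c<2$. Let $\chi$ be a rational-valued function of the pattern, computable in deterministic time $\exp(O(\log^c d))$. Suppose that $\chi(\Omega)\ge\operatorname{opt}_{r,k}(\Omega)$ for all regular $\Omega$. Then each of the two families above contains infinitely many patterns with*
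$$\chi(\Omega)\ge\frac{r\lambda}{61}\qquad\text{and}\qquad\operatorname{err}_r(\Omega)\le60\sqrt r\,\lambda .$$
*In particular, no polynomial-time $\chi$ satisfies $\operatorname{err}_r\le\chi\le\frac{\sqrt r}{4000}\operatorname{err}_r$ on all regular patterns.*

By Theorem 2.1, we have $\operatorname{err}_r\le2\lambda_r\le6\sqrt r\operatorname{err}_r$. The two approximation factors agree up to an absolute constant.

**Remark 2 (Interpreting the gap).** In Theorem 2.3, the worst-case mean squared error of the de-biased estimate is $2\operatorname{err}_r^2/m$, and $\lambda^2\asymp d$. Thus case (i) has mean squared error $O(dr/m)$, while case (ii) has mean squared error of order $dr^2/m$. The latter is the rate in [6, Remark 1].

**Remark 3 (Nonlinear de-biasing).** An arbitrary $\Phi$ can be much stronger than division by $W$. If the bipartite graph of $\Omega$ is connected, then $\hat M_0\in\Pi_1(M_\Omega)$ determines $M$ exactly among rank-one matrices without zero entries.

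Indeed, by Perron–Frobenius, $\hat M_0$ has the same signs as $M$. Hence $P=\hat M_0\circ M_\Omega$ is a positive diagonal scaling of $\mathbf 1_\Omega$. The singular vector equations give $P$ the same row and column sums as $\hat M_0\circ\hat M_0$. Two such scalings satisfy $\sum_\Omega(P-P')\log(P/P')=0$, so they coincide; this is the usual uniqueness argument for matrix scaling. Thus $\hat M_0$ determines $P$, then $M_\Omega$, and then $M$ by connectivity. Part (ii) rules out any comparable gain over the whole of $K_r$ on the patterns it covers.

**Remark 4 (Scope).** The rank is fixed while $d$ grows. We have not optimized constants, and cases (i) and (ii) separate only for large $r$. In both cases the relative error $\operatorname{err}_r/\|W\|_F$ is polynomially small in $d$, so the result concerns the rate of the error. It gives no lower bound for algorithms that use the data again after projecting.

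## 3. PROOFS

We use two standard descriptions of the norm $\|\cdot\|_{(k)}$:
$$\|B\|_{(k)}=\max_{\operatorname{rank}X\le k,\ \|X\|_F\le1}\langle B,X\rangle=\max_{V\in\mathbb R^{d_2\times k},\ \|V\|\le1}\|BV\|_F .$$

### 3.1 Proof of Theorem 2.1

We start from the usual basic inequality for least squares.

**Lemma 3.1.** *If $\operatorname{rank}M\le r$ and $\hat M_0\in\Pi_r(Y)$, then $\|\hat M_0-W\circ M\|_F\le2\|Y-W\circ M\|_{(2r)}$.*

Taking $Y=M_\Omega$ gives
$$\operatorname{err}_r(\Omega)\le2\sup_{M\in K_r}\|E\circ M\|_{(2r)}. \tag{2}$$
If $M\in K_r$ and $\operatorname{rank}X\le2r$, then $\operatorname{rank}(M\circ X)\le2r^2$ and $\|M\circ X\|_F\le\|X\|_F$. Since $\langle B\circ M,X\rangle=\langle B,M\circ X\rangle$, every $B$ satisfies
$$\|B\circ M\|_{(2r)}\le\|B\|_{(2r^2)}\le\sqrt2\,r\|B\|. \tag{3}$$
The upper bound follows.

For the lower bound, run the method on $M=\mathbf 1$. Choose $P\in\Pi_r(\mathbf 1_\Omega)$, and put $\Lambda=\|P-W\|_F\le\operatorname{err}_r(\Omega)$. Since $W$ has rank one,
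$$\Lambda^2\ge\sum_{i=2}^r\sigma_i(\mathbf 1_\Omega)^2\ge(r-1)\,\sigma_{r+1}(\mathbf 1_\Omega)^2.$$
Writing $E=(P-W)+(\mathbf 1_\Omega-P)$, we obtain
$$\lambda_r\le\Lambda+\sqrt2\,r\,\sigma_{r+1}(\mathbf 1_\Omega)\le(1+2\sqrt r)\Lambda\le3\sqrt r\,\Lambda .$$
This proves the theorem.

*Proof of Lemma 3.1.* Put $H=\hat M_0-W\circ M$ and $N=Y-W\circ M$. The matrix $W\circ M$ has rank at most $r$, so $\|H-N\|_F\le\|N\|_F$ and $\operatorname{rank}H\le2r$. Hence $\|H\|_F^2\le2\langle H,N\rangle\le2\|H\|_F\|N\|_{(2r)}$. □

### 3.2 Proof of Theorem 2.2

By (2), the following lemma suffices.

**Lemma 3.2.** *For every matrix $B$ and every $M\in K_r$, we have $\|B\circ M\|_{(2r)}\le9\mu_{6r}(B)$.*

*Proof.* Fix $V\in\mathbb R^{d_2\times2r}$ with $\|V\|\le1$. Let $F$ be the unit ball of the row space of $M$ in the $\ell_\infty$ norm. Every row of $M$ lies in $F$. Writing $B_i$ for row $i$ of $B$, the Euclidean norm of row $i$ of $(B\circ M)V$ is therefore at most
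$$\sup_{f\in F,\ \|w\|_2\le1}|\langle B_i,f\circ Vw\rangle|. \tag{4}$$

By the volume argument, $F$ contains a $\frac12$-net in $\ell_\infty$ of size at most $5^r$. Likewise, the unit ball of $\mathbb R^{2r}$ contains a Euclidean $\frac12$-net of size at most $5^{2r}$. The form in (4) is bilinear in $(f,w)$, so its supremum is at most 4 times its maximum over these nets.

Let $\mathcal Y$ be the set of vectors $f\circ Vw$ arising from the nets. It does not depend on $i$, has at most $5^{3r}$ elements, and lies in the Euclidean unit ball. With $p=6r$,
$$\frac{\|(B\circ M)V\|_F}{\sqrt{d_1}}\le4\Big(\frac1{d_1}\sum_i\max_{y\in\mathcal Y}|(By)_i|^2\Big)^{1/2}\le4\Big(\sum_{y\in\mathcal Y}\frac1{d_1}\sum_i|(By)_i|^p\Big)^{1/p}\le\frac{4\sqrt5\,\mu_p(B)}{\sqrt{d_1}}.$$
Finally, $4\sqrt5<9$. □

### 3.3 Proof of Theorem 2.3

For a Hermitian operator $B$ on $\mathbb C^{n_0}\otimes\mathbb C^{n_0}$, let $h_{\rm Sep}(B)$ be the maximum of $\langle\xi\otimes\eta,B(\xi\otimes\eta)\rangle$ over unit vectors $\xi,\eta$. We use the following known reduction.

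**Theorem 3.3 (Harrow and Montanaro [13]).** *Fix $\epsilon>0$. From a 3-SAT formula with $v$ clauses, one can compute in deterministic time $\exp(\sqrt v\,\operatorname{polylog}v)$ an operator $0\preceq B\preceq I$ with the following property. If the formula is satisfiable then $h_{\rm Sep}(B)=1$, and otherwise $h_{\rm Sep}(B)\le\epsilon$.*

This builds on the protocol of Aaronson et al. [20]. Arbitrarily small constant soundness comes from [13, Lemmas 6 and 7]. For the formulation as a reduction, see also [14, Section 9.2] and [15, Appendix B]. We need the entries of $B$ only to inverse-polynomial accuracy.

For a real matrix $Q$ acting on $\mathbb R^n\otimes\mathbb R^n$, define
$$\|Q\|_{\rm sep}=\max_{\|\xi\|_2=\|\eta\|_2=1}\|Q(\xi\otimes\eta)\|_2 .$$

**Lemma 3.4.** *Within a time bound of the same form, one can compute a power of two $n\ge\max(v,20r)$ and an $n^2\times n^2$ matrix $Q$ with entries in $n^{-3}\mathbb Z$ and $\|Q\|\le1$, with the following property. If the formula is satisfiable then $\|Q\|_{\rm sep}\ge\frac12$, and otherwise $\|Q\|_{\rm sep}\le\frac1{2\sqrt r}$.*

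**The construction.** Put $s=\lfloor r/2\rfloor\ge r/3$ and $p=6r$. We define a random sign vector $x$ with $n_2=skn^4$ coordinates, indexed by
$$j=(a,b,\alpha,\beta)\in[s]\times[k]\times[n^2]\times[n^2].$$
Let $q$ be the least power of two that is at least $2n_2$. We use three families of random variables:

- uniform signs forming $g=(g_1,\dots,g_s)$, with each $g_a\in\{\pm1\}^n$;
- uniform signs forming $h=(h_1,\dots,h_k)$, with each $h_b\in\{\pm1\}^n$;
- numbers $\rho_j$, each uniform on $\{0,\frac1q,\dots,\frac{q-1}q\}$.

The families are independent of one another, and the scalar variables within each family are $p$-wise independent. To realize this, take three independent uniform polynomials of degree less than $p$ over $\mathbb F_q$, and evaluate each at distinct points. Convert the values to signs by a fixed balanced map, or to the $\rho_j$ by a fixed bijection. The sample space has $n_1=q^{3p}$ equally likely points.

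Set
$$\theta_j=\frac1n\big(Q(g_a\otimes h_b)\big)_\alpha,\qquad x_j=\begin{cases}+1&\text{if }\rho_j<(1+\theta_j)/2,\\-1&\text{otherwise.}\end{cases}$$
Since $\|g_a\otimes h_b\|_2=n$, we have $|\theta_j|\le1$. Also, $(1+\theta_j)/2$ is a multiple of $1/(2n^4)$, and hence of $1/q$. Therefore $\mathbb E[x_j\mid g,h]=\theta_j$ exactly.

Let $S$ be the $n_1\times n_2$ matrix whose rows are the values of $x$ at the sample points. Define $\Omega$ by
$$\mathbf 1_\Omega=\frac12\mathbf 1+\frac12\begin{pmatrix}S&-S\\-S&S\end{pmatrix}.$$
Then $d_1=2n_1$ and $d_2=2n_2$, and $\Omega$ contains half of each row and column. For fixed $r$ and $k$, the construction takes time polynomial in $n$. Both diagonal blocks of $\mathbf 1_\Omega$ equal $A_0=\frac12(\mathbf 1+S)$.

The next two lemmas describe the two cases.

**Lemma 3.5.** *For every unit vector $y$, we have $\mathbb E\langle x,y\rangle^2\le2$. If $\|Q\|_{\rm sep}\le\frac1{2\sqrt r}$, then also $\big(\mathbb E\langle x,y\rangle^p\big)^{1/p}\le3\sqrt r$.*

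**Lemma 3.6.** *If $\|Q\|_{\rm sep}\ge\frac12$, there is an $n_1\times n_2$ sign matrix $M_1$ of rank at most $s$ such that*
$$\sigma_k(A_0\circ M_1)>\tau:=\tfrac17\sqrt{sn_1}.$$

We first deduce the theorem. We have $\lambda=\|S\|$, and each column of $S$ has norm $\sqrt{n_1}$. Together with Lemma 3.5, this gives $\sqrt{n_1}\le\lambda\le\sqrt{2n_1}$, as claimed.

Suppose that the formula is unsatisfiable. For a unit vector $y=(y',y'')$, the entries of $Ey$ are the values of $\pm\frac12\langle x,y'-y''\rangle$, and $\|y'-y''\|_2\le\sqrt2$. Lemma 3.5 yields
$$\mu_{6r}(E)\le\sqrt{2n_1}\cdot\frac{\sqrt2}2\cdot3\sqrt r\le3\sqrt r\,\lambda. \tag{5}$$
Theorem 2.2 now gives $\operatorname{err}_r\le54\sqrt r\,\lambda$, which proves (i).

Suppose instead that the formula is satisfiable. We hide a second matrix beneath the singular values supplied by Lemma 3.6. Partition the rows of $S$ into $s$ groups, each of size at least $n_1/(2s)$. Partition its columns into $s$ groups according to the index $a$. Let $f_a$ and $f'_a$ be the indicators of the $a$th row group and column group, normalized to unit length, and set
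$$M_2=\tau\sum_{a=1}^sf_a(f'_a)^T.$$
The entries of $M_2$ are nonnegative and at most $\sqrt2\,s/(7\sqrt k\,n^2)\le1$. Thus
$$\|A_0\circ M_2\|\le\|M_2\|=\tau,\qquad\|M_2\|_F=\sqrt s\,\tau .$$

The two matrices
$$M^\pm=\begin{pmatrix}M_1&0\\0&\pm M_2\end{pmatrix}$$
belong to $K_r$. Their zero-filled observations are block diagonal, with blocks $A_0\circ M_1$ and $\pm A_0\circ M_2$. The top $k$ singular values of the first block strictly exceed every singular value of the second. Hence $\Pi_{k'}(M^+_\Omega)=\Pi_{k'}(M^-_\Omega)$ for all $k'\le k$.

No map $\Phi$ can therefore distinguish $M^+$ from $M^-$. By the triangle inequality,
$$\operatorname{opt}_{r,k'}\ge\frac12\|W\circ(M^+-M^-)\|_F=\frac12\|M_2\|_F=\frac{s\sqrt{n_1}}{14}\ge\frac{r\lambda}{42\sqrt2}\ge\frac{r\lambda}{60}. \tag{6}$$
This proves (ii). It remains to prove the lemmas.

*Proof of Lemma 3.4.* Apply Theorem 3.3 with $\epsilon=1/(4r)$. Pad $B$ with zeros so that $n=2n_0$ is a power of two and $n\ge\max(v,20r)$. This leaves $h_{\rm Sep}$ unchanged.

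Identify $\mathbb R^n$ with $\mathbb C^{n_0}$. Let $\Psi$ be the real-linear map that sends the real tensor product $\xi\otimes\eta$ to the complex one. It is a direct sum of copies of
$$(z_{11},z_{12},z_{21},z_{22})\mapsto(z_{11}-z_{22})+i(z_{12}+z_{21}),$$
so $\|\Psi\|=\sqrt2$. View $Q_0=\frac35B\Psi$ as a real matrix, and append zero rows to make it square. Then $\|Q_0\|<0.85$.

Every unit vector $\psi$ satisfies $\|B\psi\|_2^2\le\langle\psi,B\psi\rangle\le\|B\psi\|_2$. Hence $\|Q_0\|_{\rm sep}=0.6$ in the satisfiable case, and $\|Q_0\|_{\rm sep}\le0.3/\sqrt r$ otherwise.

Choose $Q$ with entries in $n^{-3}\mathbb Z$, each within $n^{-3}$ of the corresponding entry of $Q_0$. Then $\|Q-Q_0\|\le1/n\le1/(20r)$, and all three bounds follow. □

For $z\in\mathbb R^{n^2}$, let $T(z)$ be the $n\times n$ matrix defined by $\xi^TT(z)\eta=\langle Q(\xi\otimes\eta),z\rangle$. Then
$$\|T(z)\|_F=\|Q^Tz\|_2\le\|z\|_2,\qquad\|T(z)\|\le\|Q\|_{\rm sep}\|z\|_2. \tag{7}$$

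*Proof of Lemma 3.5.* Define $z_{ab}\in\mathbb R^{n^2}$ by $(z_{ab})_\alpha=\frac1n\sum_\beta y_{(a,b,\alpha,\beta)}$. By Cauchy–Schwarz, $\sum_{a,b}\|z_{ab}\|_2^2\le1$. Let $T$ be the $s\times k$ block matrix with blocks $T(z_{ab})$. Then $\langle\theta,y\rangle=g^TTh$, and (7) gives
$$\|T\|_F\le1,\qquad\|T\|\le\Big(\sum_{a,b}\|T(z_{ab})\|^2\Big)^{1/2}\le\|Q\|_{\rm sep}.$$
Pairwise independence now gives the first claim:
$$\mathbb E\langle x,y\rangle^2=\|T\|_F^2+\sum_jy_j^2\,\mathbb E(1-\theta_j^2)\le2 .$$

For the second claim, put $L=\langle x,y\rangle$. Since $x_j^2=1$, the moment $\mathbb EL^p$ is a linear combination of terms
$$\mathbb E\prod_{j\in J}x_j=\mathbb E\prod_{j\in J}\theta_j,\qquad|J|\le p.$$
The product on the right has degree at most $p$ in $g$ and at most $p$ in $h$. Thus $\mathbb EL^p$ is unchanged if all the underlying variables are fully independent. We assume this for the rest of the proof.

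We use the Gaussian comparison familiar from proofs of the Hanson–Wright inequality [21]. Let $t=\pm\sqrt{2r}$, so that $t^2\|T\|^2\le\frac12$. Hoeffding's lemma gives
$$\mathbb E[e^{tL}\mid g,h]\le e^{t^2/2}e^{tg^TTh}.$$
Let $\zeta$ be an independent standard Gaussian vector. Averaging first over $g$ and then over $h$,
$$\mathbb Ee^{tg^TTh}\le\mathbb Ee^{t^2\|Th\|_2^2/2}=\mathbb Ee^{t\zeta^TTh}\le\mathbb Ee^{t^2\|T^T\zeta\|_2^2/2}=\prod_i\big(1-t^2\sigma_i(T)^2\big)^{-1/2}\le e^{t^2}.$$
The last step uses $\|T\|_F\le1$ and $(1-u)^{-1/2}\le e^u$ for $0\le u\le\frac12$.

Consequently $\mathbb Ee^{|tL|}\le2e^{3t^2/2}=2e^{p/2}$. Since $|L|^p\le(p/(e|t|))^pe^{|tL|}$ and $p\ge12$,
$$(\mathbb EL^p)^{1/p}\le2^{1/p}\frac p{|t|\sqrt e}=2^{1/p}\sqrt{18r/e}\le3\sqrt r.\qquad\square$$

*Proof of Lemma 3.6.* Let the unit vectors $\xi,\eta$ attain $\kappa=\|Q\|_{\rm sep}$, and put $z=Q(\xi\otimes\eta)/\kappa$. Then $\|z\|_2=1$ and $\xi^TT(z)\eta=\kappa$. By (7), $\|T(z)\|\le\kappa$. Therefore $T(z)\eta=\kappa\xi$.

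Let $\varepsilon_a$ be the sign of $\langle g_a,\xi\rangle$, with the sign of zero taken to be 1. At each sample point, give $M_1$ the entry $\varepsilon_a$ in column $(a,b,\alpha,\beta)$. This matrix has at most $s$ distinct columns, so its rank is at most $s$.

For $b\in[k]$, define two test vectors:

- $y_b\in\mathbb R^{n_2}$ has entry $z_\alpha/(n\sqrt s)$ at each index $(a,b,\alpha,\beta)$ with this value of $b$, and is zero elsewhere;
- $u_b\in\mathbb R^{n_1}$ lists the values of $\langle h_b,\eta\rangle/\sqrt{n_1}$ over the sample space.

Both families are orthonormal, the second by pairwise independence. Since $M_1$ depends only on $g$, and $h$ is centered and independent of $g$, we have $u_{b'}^TM_1y_b=0$.

Average first over $\rho$. Then average over $h$, using that $\mathbb E[\langle h_{b'},\eta\rangle h_b]$ equals $\eta$ if $b'=b$ and zero otherwise. This gives
$$u_{b'}^T(S\circ M_1)y_b=\sqrt{\frac{n_1}s}\sum_a\mathbb E\big[\varepsilon_a\langle h_{b'},\eta\rangle\,g_a^TT(z)h_b\big]=\begin{cases}\kappa\sqrt{n_1/s}\,\sum_a\mathbb E|\langle g_a,\xi\rangle|&\text{if }b'=b,\\0&\text{otherwise.}\end{cases}$$
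By 4-wise independence, $\langle g_a,\xi\rangle$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|\langle g_a,\xi\rangle|\ge1/\sqrt3$.

The compression of $A_0\circ M_1=\frac12(M_1+S\circ M_1)$ to these two orthonormal families is thus a $k\times k$ diagonal matrix. Its diagonal entries are at least $\sqrt{sn_1}/(4\sqrt3)>\tau$. □

### 3.4 Proof of Theorem 2.4

We take the Kronecker product of the pattern above with a sparse expander, with repeated rows and columns to make the result square. Unprimed symbols refer to the pattern of Theorem 2.3.

We use a standard small-bias construction; compare [22]. Put $\ell=\lceil4/\delta\rceil$, and let $q_0$ be the least power of two greater than $\ell rd_1$. Let $G_0$ be the adjacency matrix of the Cayley graph on $\mathbb F_{q_0}^{\ell+1}$ with generators
$$(w,wu,\dots,wu^\ell),\qquad u\in\mathbb F_{q_0},\ w\ne0.$$
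These generators are distinct, so $G_0$ is a $0/1$ matrix of degree $q_0(q_0-1)$. Its nontrivial eigenvalues are indexed by nonzero polynomials of degree at most $\ell$. A polynomial with $e$ roots gives the eigenvalue $q_0(e-1)$, whose absolute value is at most $\ell q_0$.

Let $G=\mathbf 1_{d_2\times d_1}\otimes G_0$. Let $\bar G$ be the constant matrix of the same size and mean, and put $\Gamma=\|G\|=\|\bar G\|=\|\bar G\|_F$. Then
$$\|G-\bar G\|\le\frac{\ell\,\Gamma}{q_0-1}\le\frac\Gamma{rd_1}.$$

Define $\mathbf 1_{\Omega'}=\mathbf 1_\Omega\otimes G$. This pattern is square and regular, with side $d_1d_2q_0^{\ell+1}$. Its degree is at most $q_0^4$, which is at most the side to the power $\delta$. Its size is polynomial in that of $\Omega$. We have $W'=W\otimes\bar G$ and
$$E'=E\otimes\bar G+R,\qquad R=\mathbf 1_\Omega\otimes(G-\bar G).$$
Since $\|\mathbf 1_\Omega\|\le d_1$ and $\lambda\ge1$, we get $\|R\|\le\lambda\Gamma/r$. The two summands have orthogonal row spaces and orthogonal column spaces, because $G-\bar G$ has zero row and column sums. Hence $\lambda'=\lambda\Gamma$.

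Suppose that the formula is unsatisfiable. The matrix $\bar G$ is $\Gamma$ times the outer product of two constant unit vectors, so $\mu_p(E\otimes\bar G)=\Gamma\mu_p(E)$. In (2), apply Lemma 3.2 and (5) to the first summand, and (3) to $R$. This gives
$$\operatorname{err}_r(\Omega')\le2\big(27\sqrt r\,\lambda'+\sqrt2\,\lambda'\big)\le60\sqrt r\,\lambda'.$$

Suppose that the formula is satisfiable. The matrices $M^\pm\otimes\mathbf 1$ lie in $K_r$, and their zero-filled observations are $M^\pm_\Omega\otimes G$. The common first block has $k$ singular values above $\tau\Gamma$, while the second block has norm at most $\tau\Gamma$. So the best approximations of each rank $k'\le k$ again coincide. The weighted distance between the two matrices is multiplied by $\|\bar G\|_F=\Gamma$. Thus (6) gives $\operatorname{opt}_{r,k'}(\Omega')\ge r\lambda'/60$. □

### 3.5 Proof of Corollary 2.5

Use either reduction. By (ii), every satisfiable formula gives $\chi\ge r\lambda/60$.

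Suppose that only finitely many patterns arising from unsatisfiable formulas had $\chi\ge r\lambda/61$. Since $d\ge v$, all sufficiently large unsatisfiable formulas would give $\chi<r\lambda/61$. We could then decide satisfiability by computing $\chi$, and computing $\lambda$ to a small constant relative error.

We have $\log d\le\sqrt v\,\operatorname{polylog}v$ and $c<2$, so this takes time $2^{o(v)}$, contradicting ETH. Hence infinitely many patterns arising from unsatisfiable formulas have $\chi\ge r\lambda/61$, and all of them satisfy (i).

For the last assertion, take $k=r$ and note that $60\cdot61<4000$. □
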